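# Finite-state closure and upsampling at all scales, with application to the critical planar Ising and three-state Potts models

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that infer large stochastic systems from small ones rest on two hypotheses: a few variables per block close the description, and local upsampling can be iterated without losing accuracy. We prove equilibrium versions of both for finite-range lattice systems that satisfy two scale-uniform bounds on boundary influence, which we call screening. Such systems admit strictly local, randomized block maps with one bound on the alphabet size at all levels. Every renormalized law is Gibbsian with uniform constants, and the microscopic system is exponentially mixing given any configuration of block labels. A Markov chain on the labels approximates stationary Glauber dynamics uniformly in time and volume, once the lag is large compared with the relaxation time of a patch. After an exhaustive preprocessing, one sweep per level generates an equilibrium snapshot of $n$ sites with total variation error $\varepsilon$, and no step involves more than $\mathrm{polylog}(n/\varepsilon)$ sites. We verify screening for the planar Ising and three-state Potts models at and above the critical temperature. For the zero-field Ising model in any dimension, such a hierarchy exists exactly when an interface free energy stays bounded. At criticality this holds in dimension two and fails in dimensions four and above.

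## I. INTRODUCTION

Macroscopic behavior is a property of large systems, while accurate simulation is usually limited to small ones. Chen, Huang, Novoselov and Li [1] bridge this gap by learning closure variables from small patches, and by building large snapshots through repeated upsampling and local relaxation. Their experiments recover Ising critical exponents. Their theorem concerns one short time step and takes the closure variables and the snapshots as given. They point out that the snapshots may degrade as upsampling is iterated.

The same issue arises in inverse renormalization methods [2–5]. These need the law of the fine variables, given the coarse ones, to remain local at every level. This can fail after a single step, because block-spin measures need not be Gibbsian [6]. Locality has been proved for one step of particular maps near the critical point [7], and for block averaging at temperatures above it [8]. A recent rigorous study of iterated block maps leaves the critical point open [9]. In the other direction, a locally reversible renormalization with bounded state space forces certain information quantities to stay bounded [10].

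One therefore wants to know whether a bounded number of states per block can suffice at every scale of a critical system, and whether the large system can then be rebuilt by small computations alone.

We show that both are possible in equilibrium under a condition we call screening. The condition involves neither exact solvability nor monotonicity.

- Theorem 1 constructs the block labels. Its bounds hold for all label configurations, including atypical ones.
- Theorem 2 shows that these labels approximately close stationary Glauber dynamics.
- Theorem 3 gives an upsampling scheme with a total variation guarantee for the whole snapshot.
- Theorems 4 and 5 verify screening for planar critical models, and give a necessary and sufficient condition for the zero-field Ising model in every dimension.

To our knowledge, no earlier construction gives uniformly Gibbsian, locally invertible block maps on a bounded alphabet at all scales of a critical short-range model.

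The main observation is that bounded boundary influence across three consecutive shells makes the influence across their union compact, with bounds independent of the scale. The interior of a block therefore falls into boundedly many classes as seen from outside. Conditioning on the class acts almost like freezing the interior.

Choosing block variables for what they say about the environment beyond a buffer is an idea of Ref. [11]. We also adapt finite-size mixing criteria [12], state preparation by local patching [13], and the analysis of Markov state models through projection errors [14]. Section II presents the framework and Section III applies it. All proofs are in the appendices.

## II. METHODOLOGY

Let $d\ge2$, and measure distances in the maximum norm. Spins take finitely many values. The Hamiltonian $H$ is a translation-invariant sum of real-valued terms, each involving sites at mutual distance at most $1$. Any finite-range interaction takes this form after grouping sites. Let $\mu\propto e^{-H}$ on the torus of side $L$, and let $n=L^d$. For a cube $Q$, let $Q^+$ be the concentric cube with three times the side.

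The *cross ratio* of a positive matrix is

$$
\Delta(K)=\max_{a,a',\xi,\xi'}\log\frac{K(a,\xi)K(a',\xi')}{K(a,\xi')K(a',\xi)} .
$$

For disjoint sets of sites $A,B,W$, put $Z_W=\sum_{\sigma_W}e^{-H}$. Freeze the spins outside $A\cup B\cup W$, and view $Z_W$ as a matrix indexed by $(\sigma_A,\sigma_B)$. Let $\Delta(A,B\mid W)$ be its largest cross ratio over all frozen values. This measures the interaction that $W$ transmits between $A$ and $B$.

When space is tiled by cubic *cells* of side $mg$, the outer shell of thickness $g$ of a cell is its *collar*. The rest of the cell is its *core*.

**Definition 1.** The system is *screening* if the following hold.

- **(S1)** For every $m$ there is $\Gamma(m)<\infty$ such that $\Delta(Q,Q'^c\mid Q'\setminus Q)\le\Gamma(m)$ for all concentric cubes $Q\subset Q'$ with shell thickness $g\ge1$ and $\mathrm{side}(Q)\le mg$.
- **(S2)** For every $\delta>0$ there is $m\ge3$ such that, for all $g\ge1$ and cells of side $mg$, we have $\Delta(Q,(Q^+)^c\mid W)\le\delta$ whenever $Q$ is a cell and $W$ is a union of collars of its neighbors.

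These quantities do not depend on $L$ once the torus is large enough. Condition (S1) asks only for bounded influence, so it allows an infinite correlation length. Condition (S2) says that thin corridors with frozen walls transmit little.

### A. Closure variables at every scale

*Block labels.* Fix an integer $b$ and let $L$ be a power of $b$. Cells of level $k$ have side $b^k$. We consider only levels with at least five cells per side of the torus.

Put $Y^0=\sigma$. Given $Y^k$, each cell of level $k+1$ independently receives a label $x$ with probability $T_k(x\mid y)$, where $y$ lists the labels of its $b^d$ subcells. The kernels $T_k$ do not depend on position or on $L$.

A label $y$ on a cell $Q$ has likelihood $\lambda^y_Q(\sigma_Q)=\mathbb P(Y^k_Q=y\mid\sigma_Q)$. For a label field $y$ and sets of cells $A,B,W$, define $\Delta^y(A,B\mid W)$ as above, using

$$
Z^y_W=\sum_{\sigma_W}e^{-H}\prod_{Q\in W}\lambda_Q^{y_Q}(\sigma_Q).
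$$

Sizes and distances of sets of cells are counted in cells.

**Definition 2.** The kernels form a *finite-state hierarchy* if there are $N,C,c>0$ such that every level $k\ge1$ has at most $N$ labels and satisfies the following.

- **(H1)** Every label of a cell has probability at least $c$, given any spin configuration outside the cell.
- **(H2)** For every label field $y$ and all disjoint sets of cells with $\mathrm{dist}(A,B)\ge2$, we have $\Delta^y(A,B\mid W)\le C|A|e^{-c\,\mathrm{dist}(A,B)}$.

By (H2), the spins have a correlation length of order one cell once the labels are known.

*Theoretical justification.* Our main result is the existence of such labels.

**Theorem 1.** *(a) Every screening system has a finite-state hierarchy with*

$$
\Delta^y(A,B\mid W)\le|A|\,2^{-\mathrm{dist}(A,B)}\qquad\text{for }\mathrm{dist}(A,B)\ge2. \tag{1}
$$

*All entries of all its kernels are multiples of $1/D$ for one integer $D$.*

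*(b) Every system with a finite-state hierarchy satisfies (S1).*

In particular, the laws of the fields $Y^k$ in (a) are Gibbsian uniformly in $k$. Given all other labels, each value of a label has probability at least $c$ by (H1). By (1) and facts (F1) and (F3) of Appendix A, this probability changes by a factor at most $\exp(2^{-r})$ when labels at distance at least $r\ge2$ are altered.

### B. Closure of the macroscopic dynamics

Consider a continuous-time single-site dynamics, reversible for $\mu$, with positive, translation-invariant, finite-range rates. Let $\tau(\ell)$ be its largest relaxation time in a cube of side $\ell$ with frozen exterior. This is the relaxation time of the partial evolution used in Ref. [1], and it does not depend on $L$.

Fix a level $k$ and a lag $t$. Along a stationary trajectory, draw the labels $Y_j$ from $\sigma_{jt}$, using fresh randomness for each $j$. Let $(\hat Y_j)$ be the stationary Markov chain for which $(\hat Y_0,\hat Y_1)$ has the law of $(Y_0,Y_1)$. It is the model that one-step training pairs determine.

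**Theorem 2.** *Take a screening system with the hierarchy of Theorem 1(a). There is $R=R(d)$ with the following property. Let $\ell=b^k\le L/(2R)$ and $\kappa=R^d\tau(R\ell)/t$. Then, for all $j$ and all functions $F,G$ of the label field,*

$$
\big|\mathbb E\,F(Y_0)G(Y_j)-\mathbb E\,F(\hat Y_0)G(\hat Y_j)\big|\le\kappa\|F\|_2\|G\|_2 .
$$

*For all $j_1<\dots<j_p$ and $|F_i|\le1$,*

$$
\Big|\mathbb E\prod_iF_i(Y_{j_i})-\mathbb E\prod_iF_i(\hat Y_{j_i})\Big|\le2p\kappa .
$$

*Moreover, every observable $M=n^{-1}\sum_x\varphi(\sigma_x)$ with $|\varphi|\le1$ satisfies $\mathbb E\,\mathrm{Var}(M\mid Y^k)\le R^{2d}\ell^d/n$.*

The chain has $O(n/\ell^d)$ bits of state. Its error grows neither with the volume nor with the prediction horizon.

### C. Hierarchical upsampling scheme

We add a *blank* label $*$, which stands for a cell frozen in a fixed constant configuration. The scheme uses one patch radius $s$ at all levels.

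**Algorithm 1.**

1. Let $K$ be the highest level with at least $5s$ cells per side. Sample the labels of this small torus.
2. For $k=K-1,\dots,0$:
   - **Upsample.** Replace every coarse cell by $b^d$ blank cells.
   - **LocalRelax.** Visit each coarse cell once. Activate its label, and resample the fine labels within $s$ coarse cells of it, given the active coarse labels and the surrounding fine labels. Cells not yet activated stay blank.
3. Return the level-0 configuration.

If $L<5bs$, the system is already small and is sampled directly. Conditional probabilities are read from tables, each computed from the table one level below.

**Theorem 3.** *Take a screening system, with $b,N,D$ as in Theorem 1(a). Let $0<\varepsilon<1/2$ and $s=\lceil C'\log^2(n/\varepsilon)\rceil$, where $C'$ is a large constant.*

1. *Kernels and tables for Algorithm 1 can be found from $H$ by an exhaustive search, in exact real arithmetic, that treats only systems of $O(s^d)$ labels.*
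2. *With these tables, the algorithm makes at most $n$ patch updates, each involving $O(s^d)$ labels. Its output is within $\varepsilon$ of $\mu$ in total variation.*
3. *The output on any cube of side $u$ can be generated with $O(u^d+\mathrm{polylog}(n/\varepsilon))$ updates.*

By part 3, a training patch can be drawn from the large system without building the large snapshot.

## III. RESULTS

All models in this section are nearest-neighbor ferromagnets.

### A. Planar Ising and three-state Potts models

**Theorem 4.** *The zero-field Ising and three-state Potts models on $\mathbb Z^2$ are screening for $0\le\beta\le\beta_c$, with constants independent of $\beta$.*

Theorems 1–3 therefore hold at both critical points. There $\tau(\ell)$ is bounded by a power of $\ell$ [16,17]. At fixed accuracy and large lag $t$, Theorem 2 thus closes the critical dynamics of a large torus with $O(t^{-\alpha})$ bits per site, for some $\alpha>0$.

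### B. Ising model in any dimension

For a cube $Q$ of side $\ell$, let $Z^{+\pm}$ be the zero-field partition function of $Q^+\setminus Q$, with plus spins on $Q$ and $\pm$ spins outside $Q^+$. Put

$$
J_\ell=\tfrac12\log\big(Z^{++}/Z^{+-}\big).
$$

Boundedness of this interface free energy at $\beta_c$ is a finite-size form of hyperscaling.

**Theorem 5.** *For the Ising model on $\mathbb Z^d$, $d\ge2$, at inverse temperature $\beta$, the following are equivalent:*

1. *$\sup_\ell J_\ell<\infty$;*
2. *the model is screening in every uniform external field;*
3. *the zero-field model has a finite-state hierarchy.*

*These hold for $\beta<\beta_c$, and for $\beta=\beta_c$ when $d=2$. They fail for $\beta>\beta_c$, and for $\beta=\beta_c$ when $d\ge4$. In the last case, (H2) alone is impossible with bounded alphabets.*

We do not decide the remaining case $d=3$, $\beta=\beta_c$. The theorem reduces it to the boundedness of $J_\ell$.

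## IV. DISCUSSION

An infinite correlation length does not prevent finite-state closure or accurate iterated upsampling. For the Ising model, the obstruction is an unbounded interface free energy. The construction also indicates what a coarse variable should record: the effect of a block's core on the spins outside the block. Majority spins and block averages are not designed for this, and our results make no claim about them.

The results have several limitations.

- The kernels vary with the level, and the constants $N$ and $b$ are very large. We do not construct a fixed point.
- The preprocessing in Theorem 3 takes quasi-polynomial time. That theorem bounds the size of the systems treated and the number of updates, not the total running time. The kernels it finds are certified for sampling and need not be those used in Theorem 2.
- Theorem 2 concerns stationary, non-conservative dynamics. Its state is a coarse field, whereas Ref. [1] uses a few global averages.

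Far-from-equilibrium snapshots and vacancy-driven alloy dynamics remain open.

## Appendix A: Notation and basic facts

We write $\mathrm{osc}$ for maximum minus minimum. For arbitrary nonzero weights $\lambda_Q\ge0$ on the configurations of each cell, define $\Delta^\lambda$ in the same way as $\Delta^y$. The following facts hold with or without weights.

**(F1)** Replacing the rows, or the columns, of a matrix by nonzero nonnegative combinations of them does not increase $\Delta$. Hence, for disjoint $A'\supset A$ and $B'\supset B$,

$$
\Delta(A,B\mid W)\le\Delta\big(A',B'\mid W\setminus(A'\cup B')\big).
$$

**(F2)** $\Delta(A_1\cup A_2,B\mid W)\le\Delta(A_1,B\mid W)+\Delta(A_2,B\mid W)$. To see this, change the spins on $A_1$ and on $A_2$ in turn.

**(F3)** If the log density ratio of two probability measures has oscillation at most $\eta$, then the ratio lies in $[e^{-\eta},e^\eta]$ and their total variation distance is at most $\eta$.

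**(F4)** Birkhoff's contraction theorem [19] gives $\Delta(K_1K_2)\le\tanh(\Delta(K_1)/4)\,\Delta(K_2)\le\Delta(K_1)\Delta(K_2)/4$.

## Appendix B: Theoretical analysis

### 1. Two lemmas

**Lemma 1.** *Suppose $\Delta^\lambda(Q,(Q^+)^c\mid W)\le5^{-d}$ for every cell $Q$ and every set $W$ of its neighbors. Then $\Delta^\lambda$ satisfies (1).*

*Proof.* Let $\psi(r)$ be the supremum of $\Delta^\lambda(Q,B\mid W)$ over single cells $Q$, sets $B$ at distance at least $r$ from $Q$, and all $W$. By (F1), $\psi(3)\le\psi(2)\le5^{-d}\le2^{-3}$.

For $r\ge4$, let $\Sigma$ be the set of cells of $W$ at distance exactly $2$ from $Q$. No term of $H$ joins a cell at distance at most $1$ from $Q$ to one at distance at least $3$. Hence

$$
Z^\lambda_W(a,\xi)=\sum_{u}K_1(a,u)\,\lambda_\Sigma(u)\,K_2(u,\xi),
$$

where $u$ ranges over configurations on $\Sigma$. We have $\Delta(K_1)\le5^{-d}$, and (F2) gives $\Delta(K_2)\le5^d\psi(r-2)$. By (F4), $\psi(r)\le\psi(r-2)/4$. Thus $\psi(r)\le2^{-r}$, and (F2) gives (1). ∎

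**Lemma 2.** *Assume (S1). For $m\ge3$ and $0<\delta\le1$ there are $N$ and $c>0$ with the following property for all $g\ge5$. For a cell of side $mg$, there are a function $X$ of the core configuration with at most $N$ values, and core configurations $a_x$, such that*

$$
\mu(X=x\mid\xi)\ge c,\qquad
\mathop{\rm osc}_\xi\,\log\frac{\mu(X=x\mid\xi)}{\mu(a_x\mid\xi)}\le\delta .
$$

*Here $\xi$ ranges over the configurations outside the cell.*

*Proof.* Two concentric layers, each one site thick, split the collar into three shells of thickness at least $g/7$. Let $u$ and $v$ denote the configurations on these layers. Summing over each shell gives a matrix with cross ratio at most $\Gamma=\Gamma(7m)$. After rescaling its rows and columns, its entries lie in $[e^{-\Gamma},e^\Gamma]$. Therefore

$$
\mu(a\mid\xi)=\alpha(a)\alpha'(\xi)\iint k_1(a,u)k_2(u,v)k_3(v,\xi)\,\rho(du)\rho'(dv), \tag{2}
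$$

where $\rho,\rho'$ are probability measures and $e^{-\Gamma}\le k_i\le e^\Gamma$.

The operator $L^2(\rho)\to L^2(\rho')$ with kernel $k_2$ has Hilbert–Schmidt norm at most $e^\Gamma$. Its $j$th singular value is thus at most $e^\Gamma/\sqrt j$. The functions

$$
f_a=\int k_1(a,u)k_2(u,\cdot)\,\rho(du)
$$

lie in the image of the ball of radius $e^\Gamma$. Truncate the singular value expansion and cover a finite-dimensional ball. This splits the $f_a$ into at most $N=N(\Gamma,\delta)$ classes of $L^2$ diameter at most $\delta e^{-4\Gamma}/4$.

For $a,a'$ in one class, the integrals in (2) differ by at most $\delta e^{-3\Gamma}/4$, and both are at least $e^{-3\Gamma}$. So $\log[\mu(a\mid\xi)/\mu(a'\mid\xi)]$ has oscillation at most $\delta/2$ in $\xi$. Choose a representative $a_x$ in each class. By (F1), the required oscillation bound holds with $\delta/2$.

It remains to remove rare classes. Fix $\xi^*$. By (F1) and (F3), probabilities of core events under $\xi$ and $\xi^*$ differ by a factor at most $e^\Gamma$. The largest class has $\xi^*$-probability at least $1/N$. Merge into it every class of $\xi^*$-probability below $\theta=\delta e^{-2\Gamma}/(2N^2)$. Under any $\xi$, this multiplies its probability by a factor in $[1,1+\delta/2]$. The lemma follows with $c=\theta e^{-\Gamma}$. ∎

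### 2. Proof of Theorem 1

*Part (a).* Put $\delta=5^{-d}/(5\cdot3^d)$. Take $m$ from (S2), and then $N,c$ from Lemma 2. Choose a multiple $b\ge5m$ of $m$ and an integer $D$ such that

$$
b^d2^{-b/m}+1/D\le c\delta/8 .
$$

We construct the kernels and prove (1) by induction. At level $0$ the likelihoods are point masses, so the left side of (1) vanishes.

Assume (1) at level $k$. Let $Q$ be a cell of level $k+1$. Its collar, of thickness $g=b^{k+1}/m$, consists of $b/m$ layers of level-$k$ cells. Let $X$ be the function of Lemma 2, and fix an exterior configuration $\xi^*$. Let $y$ denote the level-$k$ labels inside $Q$. Define $T_k(\cdot\mid y)$ by rounding the probability vector

$$
\mathbb P(X=\cdot\mid y,\xi^*)
$$

to a probability vector with entries in $D^{-1}\mathbb Z$, changing each entry by at most $1/D$.

Apply (1) with $A$ the core, $W$ the collar and $B$ the exterior. By (F3), replacing $\xi^*$ by any $\xi$ changes the conditional law of the core by at most $b^d2^{-b/m}$ in total variation. Hence

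$$
|T_k(x\mid y)-\mathbb P(X=x\mid y,\xi)|\le c\delta/8\qquad\text{for all }x,y,\xi .
$$

Write $p(x\mid\xi)=\mathbb P(Y^{k+1}_Q=x\mid\xi)$. Averaging over $y$ given $\xi$ yields $|p(x\mid\xi)-\mu(X=x\mid\xi)|\le c\delta/8$. By Lemma 2,

$$
p(x\mid\xi)\ge c/2,\qquad
\mathop{\rm osc}_\xi\,\log\frac{p(x\mid\xi)}{\mu(a_x\mid\xi)}\le2\delta . \tag{3}
$$

The first bound is (H1). The second compares the new label directly with a frozen microscopic core. This is why errors from earlier levels do not accumulate.

Now fix a label field of level $k+1$ and a set $W$ of neighbors of $Q$. For a cell $Q'\in W$ with label $x$, replace its likelihood by the indicator that its core equals $a_x$. With the spins $\xi$ outside $Q'$ fixed, this changes the sum over $Q'$ from $Z_{Q'}(\xi)p(x\mid\xi)$ to $Z_{Q'}(\xi)\mu(a_x\mid\xi)$.

By (3), the weighted partition function of $W$ changes by a constant times a factor in $[1,e^{2\delta}]$. Its cross ratio therefore changes by at most $4\delta$.

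After doing this for each cell of $W$, the cores are frozen and only the collars are summed. By (S2), the original cross ratio between $Q$ and $(Q^+)^c$ is at most

$$
\delta+4\cdot3^d\delta\le5^{-d}.
$$

Lemma 1 gives (1) at level $k+1$.

*Part (b).* Consider a shell as in (S1). For fixed $m$, only finitely many shapes have $g<4b$. For the others, choose $k\ge1$ with $4b^k\le g<4b^{k+1}$.

Let $A$ be the set of level-$k$ cells meeting $Q$, let $W$ be the ring of cells adjacent to $A$, and let $B$ consist of all other cells. Then $Q'^c\subset B$, and $|A|$ and $|W|$ are bounded in terms of $m,b,d$.

Applying (H1) one cell at a time gives

$$
Z^y_W/Z_W=\mathbb P(Y^k_W=y\mid\sigma_{W^c})\in[c^{|W|},1].
$$

Thus $\Delta(A,B\mid W)\le\Delta^y(A,B\mid W)+2|W|\log(1/c)$, which is bounded by (H2). Now (F1) gives (S1). ∎

### 3. Proof of Theorem 2

*Step 1: a conditional Poincaré inequality.* Condition on $Y=Y^k$. Resample each cube of $R^d$ cells at rate one from its conditional law. Couple two copies of this process that differ in a single cell $Q$.

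Each of the $R^d$ cubes containing $Q$ removes the disagreement. At most $(R+2)^d-R^d$ other cubes are adjacent to $Q$, and the remaining cubes create no disagreement.

Put $r=\lceil d\log_2R\rceil$. In an adjacent cube, (1) and (F3) give a coupling that agrees on all cells at distance at least $r$ from $Q$, except with probability at most $2^{-r}\le R^{-d}$. The update thus creates at most $(2r)^d+1$ disagreeing cells on average. Fix $R$ so large that

$$
R^d-\big((R+2)^d-R^d\big)\big((2r)^d+1\big)\ge1 .
$$

By path coupling, the Hamming distance contracts at rate one, so the spectral gap is at least one [20, Theorems 13.1 and 14.6]. Average the resulting Poincaré inequality over $Y$. Since additional conditioning lowers expected variance, every $f=f(\sigma)$ satisfies

$$
\mathbb E\,\mathrm{Var}(f\mid Y)\le\sum_B\mathbb E\,\mathrm{Var}(f\mid\sigma_{B^c})\le\kappa t\,\langle f,\mathcal Hf\rangle . \tag{4}
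$$

Here $B$ ranges over the cubes, and $-\mathcal H$ is the microscopic generator. The last step uses the definition of $\tau(R\ell)$ and the fact that each site lies in $R^d$ cubes.

For $f=M$, the middle sum has $n/\ell^d$ terms, each at most $(R\ell)^{2d}/n^2$. This proves the last assertion of the theorem.

*Step 2: comparison at all times.* Define

$$
Ef=\mathbb E[f\mid Y],\qquad V=e^{-t\mathcal H/2},\qquad P=V^2,\qquad S=VE^*EV .
$$

The kernel of $\hat Y$ is $EPE^*$. Inequality (4) reads $0\le1-E^*E\le\kappa t\mathcal H$. Since $ue^{-u}\le1-e^{-u}$,

$$
0\le P-S\le\kappa(1-P)\le\kappa(1-S).
$$

Expand $P^j-S^j=\sum_{i<j}P^{j-1-i}(P-S)S^i$ and apply Cauchy–Schwarz:

$$
|\langle f,(P^j-S^j)g\rangle|
\le\kappa\Big(\sum_i\langle f,(1-P)P^{2i}f\rangle\Big)^{1/2}\Big(\sum_i\langle g,(1-S)S^{2i}g\rangle\Big)^{1/2}
\le\kappa\|f\|_2\|g\|_2 .
$$

For $j\ge1$, the true two-time expectation is $\langle VE^*F,P^{j-1}VE^*G\rangle$. The one for $\hat Y$ has $S$ in place of $P$. This proves the first bound.

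For $p$ times, each intermediate observation inserts $VM_iV$ in the true expectation, where $M_i$ is multiplication by $E^*F_i$. For $\hat Y$ it inserts $VE^*F_iEV$. We have

$$
\langle f,(M_i-E^*F_iE)g\rangle=\mathbb E\big[F_i(Y)\,\mathrm{Cov}(f,g\mid Y)\big].
$$

By (4) and $tV\mathcal HV\le1$, the two insertions differ by at most $\kappa$ in norm. All factors are contractions. Replacing them one at a time costs at most $2p\kappa$ in total. ∎

### 4. Proof of Theorem 3

*Weights with blanks.* Call a sequence $T_0,\dots,T_{K-1}$ a *candidate* if each kernel has at most $N$ output labels, none of them impossible, and has entries in $D^{-1}\mathbb Z$. There are $e^{O(K)}$ candidates.

The likelihood of $*$ is the indicator of the fixed constant configuration. Set $T_k(*\mid y)=1$ if $y$ is entirely blank, and $T_k(*\mid y)=0$ otherwise. For $x\ne*$, set $T_k(x\mid y)=0$ if $y$ contains a blank. We also write $T_k$ for products of kernels over cells.

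The positive weights $w_k(y)=\sum_\sigma e^{-H}\prod_Q\lambda_Q^{y_Q}$ then satisfy

$$
w_{k+1}(x)=\sum_yT_k(x\mid y)\,w_k(y).
$$

Let $y^i$ be $y$ with cell $i$ made blank, and put $e_k(i,y)=\log[w_k(y)/w_k(y^i)]$. A *table* is a translation-invariant approximation of $e_k(i,y)$ that reads only the labels within distance $s$ of $i$. At level $0$, the Hamiltonian gives an exact table. Put

$$
v=(b(2s+1))^d,\qquad\varepsilon_0=0,\qquad\varepsilon_{k+1}=2^{-s}+10v\varepsilon_k .
$$

*Computing the tables.* Suppose the level-$k$ table has uniform error at most $\varepsilon_k$. Let $\mathcal I$ be the patch of coarse cells within distance $s$ of a coarse cell $i$. It contains $v$ fine cells. For coarse labels $x$ on $\mathcal I$ and fine labels $z$ off $\mathcal I$, blanks allowed, define

$$
G(x,z)=\sum_{y\text{ on }\mathcal I}T_k(x\mid y)\frac{w_k(y,z)}{w_k(*,z)},\qquad
F(x,z)=\log\frac{G(x,z)}{G(x^i,z)} .
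$$

The logarithm of each weight ratio in $G$ is a telescoping sum of $v$ values of $e_k$. The table therefore gives an approximation $\hat F$ with $|\hat F-F|\le2v\varepsilon_k$, which involves only $O(s^d)$ labels.

Accept the candidate at this level if

$$
\mathop{\rm osc}_z\hat F(x,z)\le2^{-s}+4v\varepsilon_k\qquad\text{for all }x. \tag{5}
$$

In that case $\mathrm{osc}_zF\le2^{-s}+8v\varepsilon_k$. Since $\exp e_{k+1}(i,x)$ is a weighted average over $z$ of $\exp F(x,z)$, the function $\hat F(x,*)$ is a level-$(k+1)$ table with error at most $\varepsilon_{k+1}$.

The kernels of Theorem 1(a) pass every test. Indeed, apply (1) with $A=\{i\}$, $B=\mathcal I^c$, and $W$ the other nonblank cells of $\mathcal I$. Blank cells count as frozen. By (F1), $\mathrm{osc}_zF\le2^{-s}$, which implies (5). The search therefore finds a candidate accepted at all levels. This proves part 1. Fix any such candidate.

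*Accuracy of one sweep.* Fix a coarse label field $x$ without blanks. For a set $U$ of active cells, let $x_U$ equal $x$ on $U$ and be blank elsewhere. Put

$$
\nu_U(y)\propto T_k(x_U\mid y)\,w_k(y).
$$

Then $\nu_\emptyset$ is concentrated on the blank field. When all cells are active, $\nu_U$ is the law of $Y^k$ given $Y^{k+1}=x$.

Activate $i\notin U$. The marginals of $\nu_{U\cup\{i\}}$ and $\nu_U$ off $\mathcal I$ have density ratio proportional to $\exp F(x_{U\cup\{i\}},z)$. By (F3), they are within $\varepsilon_{k+1}$ in total variation. The conditional law of $\nu_{U\cup\{i\}}$ on $\mathcal I$ is computed from the table with error at most $2v\varepsilon_k\le\varepsilon_{k+1}$. Each update thus adds at most $2\varepsilon_{k+1}$ to the total variation error.

There are at most $\sum_{k\ge1}nb^{-dk}\le n$ updates. The top torus has fewer than $5bs$ cells per side. Its weights are obtained by telescoping, and it is sampled with error at most $2n\varepsilon_K$. The total error is at most

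$$
4n\varepsilon_K\le4n(10v)^K2^{-s}.
$$

Since $K\le\log n$, this is at most $\varepsilon$ when $C'$ is large. This proves part 2.

*Local generation.* At each level, divide the coarse torus into a product grid of boxes with sides between $4s$ and $8s$. Color each cell by its position in its box, and sweep one color at a time. There are at most $(8s)^d$ colors.

An update writes within distance $s$ and reads within distance $2s$, so updates of the same color do not interact. The final labels in a coarse cell therefore depend only on updates and coarse labels within distance $O(s^{d+1})$.

The windows needed at successive levels thus have sides $u_{k+1}\le u_k/b+O(s^{d+1})$, with $u_0=u$. Summing their volumes gives $O(u^d+Ks^{d(d+1)})$ updates, which proves part 3. ∎

## Appendix C: Additional proofs

### 1. Proof of Theorem 4

Consider the zero-field $q$-state Potts model, $q\ge2$, in any dimension. Let $\phi$ be the random-cluster measure on the edges meeting $W$, with all sites outside $W$ wired together. Connections below use paths whose interior vertices lie in $W$.

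**Lemma 3.** *If $A,B$ are not adjacent and $\Sigma\subset W$ separates them in $W$, then*

$$
\Delta(A,B\mid W)\le-2\log\phi(\Sigma\nleftrightarrow A\cup B).
$$

*Proof.* Fix the frozen spins. The law of $\sigma_\Sigma$ given $(\sigma_A,\sigma_B)=(a,\xi)$ has the form $\pi_{a\xi}(u)=K_1(a,u)K_2(u,\xi)/Z(a,\xi)$. Hence

$$
\sqrt{\frac{Z(a,\xi)Z(a',\xi')}{Z(a,\xi')Z(a',\xi)}}\;\sum_u\sqrt{\pi_{a\xi}\pi_{a'\xi'}}=\sum_u\sqrt{\pi_{a\xi'}\pi_{a'\xi}}\le1 .
$$

The sum on the left is at least $1-\|\pi_{a\xi}-\pi_{a'\xi'}\|_{\rm TV}$. It remains to bound this distance by $\phi(\Sigma\leftrightarrow A\cup B)$, for which we use the coupling of Refs. [16,17,21].

In the Edwards–Sokal representation, each boundary condition gives the edge law $\phi$ conditioned on a decreasing event: boundary sites of different colors are not connected. Explore the cluster of $A\cup B$ in a sample $\omega$ of $\phi$, one edge at a time. Sample the two conditioned configurations with the same uniform variables. By the FKG inequality and monotonicity, both stay below $\omega$.

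When the exploration ends, the edges from the cluster to the unexplored part of $W$ are closed in all three configurations. The spins on that part then have the same conditional law under both boundary conditions. They can be coupled to agree on $\Sigma$ unless the cluster meets $\Sigma$. ∎

Now let $d=2$ and $q\in\{2,3\}$. At $\beta_c$, rectangles of bounded aspect ratio have primal and dual crossings with probability bounded below, uniformly in their size and boundary conditions [15, Theorem 7]. The bounds for dual crossings extend to $\beta\le\beta_c$ by monotonicity.

For (S1), let $\Sigma$ be the middle layer of the shell. For large $g$, the crossing bounds and FKG give dual circuits on both sides of $\Sigma$ with probability at least $c(m)>0$. Lemma 3 applies. Bounded $g$ gives only finitely many shapes.

For (S2), take $m$ large, and let $\Sigma$ consist of the sites of $W$ at distance $\lfloor mg/2\rfloor$ from $Q$. It meets only the eight straight corridors between consecutive neighbors of $Q$. Each has width $0$, $g$ or $2g$.

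A path in $W$ from $\Sigma$ to $Q\cup(Q^+)^c$ must traverse one of sixteen half-corridors. Each half-corridor contains at least $m/6-2$ disjoint rectangles of length $3g$ that span its width. Given all other edges, each rectangle is crossed lengthwise with probability at most $1-c_0$, for a constant $c_0>0$. Hence

$$
\phi\big(\Sigma\leftrightarrow Q\cup(Q^+)^c\big)\le16(1-c_0)^{m/6-2}.
$$

Lemma 3 gives (S2). ∎

### 2. A sufficient condition for screening

**Lemma 4.** *Suppose $\Delta(Q,(Q^+)^c\mid W)\le\Gamma$ for every cube $Q$ and every set of sites $W\subset Q^+\setminus Q$. Then the system is screening.*

*Proof.* For (S1), cover $Q$ by at most $m^d$ subcubes of side at most $g$, and use (F1) and (F2).

For (S2) we prove the following claim by induction on $j$.

*Claim.* If $Q$ has side $r$, and $W\subset Q^+\setminus Q$ lies in a union of $j$ axis-parallel slabs of thickness $g$, then $\Delta(Q,(Q^+)^c\mid W)\to0$ uniformly as $r/g\to\infty$.

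This suffices, because the collars in (S2) lie in $4d$ slabs of thickness $2g$.

*One slab.* Thicken the slab by one site on each side, and call the result $\Lambda$. Only spins in $\Lambda$ affect the cross ratio $\Delta$, which vanishes if $\Lambda$ misses $Q$.

Otherwise, for $r\ge g+2$, every site of $\Lambda\setminus Q^+$ lies outside $Q^+$ in a direction tangent to the slab. Translate $\Lambda$ in the normal direction to obtain $p=\lfloor r/(g+2)\rfloor$ disjoint copies within the normal extent of $Q$. Copy into each of them the set $W$ and the configurations attaining $\Delta$.

The copies of $W$ do not interact, so their log cross ratios add. The copied row variables lie in $Q$, and the copied column variables lie outside $Q^+$. By (F1), $p\Delta\le\Gamma$.

*Induction step.* Put $h=\lceil\sqrt{rg}\rceil$. Split $W$ into three parts: $U_1$ lies in the last slab, $U_2$ consists of the other sites within distance $h$ of that slab, and $U_3$ is the rest. Then $U_2\cup U_3$ lies in $j-1$ slabs, and $U_1\cup U_2$ lies in one slab of thickness $g+2h=o(r)$.

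By the claim for $j-1$, there is a constant $R'$ such that cells of side $R'g$ satisfy the hypothesis of Lemma 1, for the weights that sum over $U_2$ and freeze all other sites. With (F1), this gives, for large $r/g$,

$$
\eta:=\Delta(U_1,U_3\mid U_2)\le(3r/g+2)^d\,2^{\,1-h/(R'g)}\longrightarrow0 .
$$

Fix reference configurations $u_1^*,u_3^*$. For all values of the remaining spins, up to a factor in $[e^{-\eta},e^\eta]$,

$$
Z_{U_2}(u_1,u_3)=\frac{Z_{U_2}(u_1,u_3^*)\,Z_{U_2}(u_1^*,u_3)}{Z_{U_2}(u_1^*,u_3^*)} .
$$

Sum over $u_1$ and $u_3$, and write $\Delta[U]=\Delta(Q,(Q^+)^c\mid U)$. We obtain

$$
\Delta[W]\le\Delta[U_1\cup U_2]+\Delta[U_2\cup U_3]+\Delta[U_2]+4\eta .
$$

Each term on the right tends to zero. ∎

### 3. Proof of Theorem 5

*The equivalence.* Theorem 1(a) gives $2\Rightarrow3$. Theorem 1(b) gives $3\Rightarrow1$, because $4J_\ell$ is one of the log cross ratios bounded in (S1).

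For $1\Rightarrow2$, fix a cube $Q$ of side $\ell$, a set $W\subset Q^+\setminus Q$, the frozen spins and the field. Let $f(a,\xi)=\log Z_W$, with $a$ on $Q$ and $\xi$ outside $Q^+$. Summation preserves log-supermodularity [22], so $f$ is supermodular.

For each $\xi$, the function $f(\cdot,\xi)-f(\cdot,-)$ is therefore increasing, with oscillation at most

$$
4J':=f(+,+)-f(+,-)-f(-,+)+f(-,-).
$$

Hence the cross ratio is at most $8J'$.

Contract $Q$ to one vertex and $(Q^+)^c$ to another. The marginal of these two spins is an Ising model with coupling $J'$. Add fields at the two vertices that cancel their effective fields. Their covariance is then $\tanh J'$.

Ding, Song and Sun [18, Corollary 1.3] proved that the covariance of two spins of a finite ferromagnet, in arbitrary fields including infinite ones, is at most their zero-field correlation. Frozen spins are infinite fields, so $\tanh J'\le\tanh J_\ell$. Lemma 4 applies with $\Gamma=8\sup_\ell J_\ell$.

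*The cases $\beta\ne\beta_c$ and $d=2$.* For $\beta<\beta_c$, the wired probability of a connection from the center of a cube to its boundary decays exponentially [23]. Lemma 3 and a union bound over the middle layer of the shell give $J_\ell\to0$. The planar critical case follows from Theorem 4.

For $\beta>\beta_c$, (S1) and (F3) would make the marginals of the plus and minus states uniformly comparable on all cubes. This is impossible, because these states are mutually singular.

*The case $d\ge4$, $\beta=\beta_c$.* We use the infinite-volume state. For continuous compactly supported $f$, let $\Phi_\rho(f)$ be $\sum_xf(x/\rho)\sigma_x$ divided by the standard deviation of the total spin in $[-\rho,\rho]^d$. These variables are asymptotically Gaussian: for real $z$,

$$
\mathbb E\exp\big(z\Phi_\rho(f)-\tfrac12z^2\,\mathrm{Var}\,\Phi_\rho(f)\big)\to1 .
$$

See Ref. [24] for $d>4$ and Ref. [25, Proposition 1.4] for $d=4$.

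Put $G(r)=\langle\sigma_0\sigma_{re_1}\rangle$. The Messager–Miracle-Solé and Simon–Lieb inequalities (see [25, Section 5]) show that $G$ is nonincreasing and that

$$
G(d|x|)\le\langle\sigma_0\sigma_x\rangle\le G(|x|),\qquad G(r)\ge cr^{1-d}.
$$

Thus $r^{d-1/2}G(r)$ exceeds all its earlier values for infinitely many $r$. For these $r$, we get $\sum_{|x|\le r}\langle\sigma_0\sigma_x\rangle\le Cr^dG(r)$.

Take $\rho=\lfloor r/(8d)\rfloor$, a nonzero $f_1\ge0$ supported in $[-1,1]^d$, and $f_2=f_1(\cdot-6e_1)$. Before normalization, both variances, the covariance and the normalizing variance are all of order $r^{2d}G(r)$. Along a subsequence, $(\Phi_\rho(f_1),\Phi_\rho(f_2))$ therefore converges to a Gaussian pair with equal variances and positive covariance.

Suppose (H2) holds with bounded alphabets. Separate the two supports by a ring $W$ of boundedly many cells, as in the proof of Theorem 1(b). The labels on $W$ take fewer than $p$ values, for some $p$ independent of $\rho$. Given these labels, the joint law of the inside and the outside has cross ratio at most a constant $C$.

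For $u>1$ and $1\le i,j\le p$, let $P_{ij}$ be the probability that the pair lies in $[iu,iu+1]\times[ju,ju+1]$. Each $P_{ii}$ receives at least a fraction $1/p$ of its mass from one value of the labels. Two indices $i\ne j$ share that value, so

$$
P_{ii}P_{jj}\le p^2e^{C}P_{ij}P_{ji}.
$$

This inequality passes to the Gaussian limit for some $i\ne j$. In that limit, however, $P_{ii}P_{jj}>0$ and $P_{ij}P_{ji}\le e^{-c(u-1)^2}P_{ii}P_{jj}$ for some $c>0$. Taking $u$ large gives a contradiction. ∎
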